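\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mfS}{\mathfrak{S}}
\newcommand{\BMO}{\mathrm{BMO}}

\title{Market Equilibria with Power Trading Costs\\ Can Fail to Exist with Three Agents}
\author{Claude}
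\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Radner equilibria with endogenous volatility for agents who have linear-quadratic preferences, receive no endowments, and pay a power $q\in(1,2)$ of their trading rate. We show that the model is not globally solvable once there are three agents. Take three agents with equal risk aversions and distinct initial holdings whose median is below their mean, a dividend that is linear in Brownian motion, and a sufficiently long horizon. Then a Baire-generic stochastic liquidity process admits no equilibrium. Existence can be destroyed by a single rise in costs that has arbitrarily small probability and finite moments of all orders, and enlarging the filtration does not restore it. The same holds for any population of three types with suitable initial holdings. With constant costs, we construct a defaultable bond that has no equilibrium in which it trades at par once default is ruled out. In contrast, for equal risk aversions these economies always have an equilibrium if there are two agents or costs are quadratic. We also prove existence and local uniqueness on short horizons, for the linear dividend in the Brownian filtration, any number of agents, and an open dense set of initial holdings.
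\end{abstract}

\section{Introduction}

How do trading costs change the level and the volatility of asset prices? To answer this, a model must obtain both from market clearing. Three further features are needed for realism. Costs grow roughly like the power $3/2$ of the trading rate \cite{ATHL,LFM}, liquidity fluctuates randomly \cite{AP}, and there are more than two kinds of investors. Kratsios, Shi, Sun and Zhang \cite{KSSZ} formulate a model with all three features and propose an adversarial deep learning method to compute its equilibrium. The case they single out as beyond earlier methods is that of non-quadratic costs and more than two agents. Such a computation presupposes that there is an equilibrium to compute.

The available theory does not settle this. For quadratic costs, Bouchard et al.\ \cite{BFHM} treat exogenous volatility. Herdegen, Muhle-Karbe and Possama\"i \cite{HMP} obtain endogenous volatility for two agents with similar risk aversions, and Muhle-Karbe, Shi and Yang \cite{MSY} prove global existence for many agents when the data are linear. Drapeau et al.\ \cite{DLTW} allow random quadratic costs in a related market with small risk aversion. For non-quadratic costs, Gonon, Muhle-Karbe and Shi \cite{GMS} solve a two-agent model with exogenous volatility, and they state well-posedness with endogenous volatility as an open problem. Choi, Duraj and Weston \cite{CDW} allow many agents and proportional costs, with an inventory penalty that does not involve the volatility. The two-agent computations in \cite{GMS} suggest that the form of the cost matters little; see also \cite[Remark 2.2]{HMP}.

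\paragraph{Contributions}
We show that with three agents the form of the cost can decide whether an equilibrium exists. All our results concern linear-quadratic (LQ) preferences, one risky asset and no endowments.

Our main result, Theorem~\ref{thm:main}, applies to every $q\in(1,2)$, every population of three types, and the linear dividend used in \cite{HMP,MSY,KSSZ}. If the initial holdings are skewed in the sense of Definition~\ref{def:skew} and the horizon is long, then a generic liquidity process admits no equilibrium. We impose no Markov property or boundedness on the price, and the filtration may contain arbitrary additional randomness. Moreover, equilibria that nearly match the terminal dividend have initial prices tending to $-\infty$.

We then remove the ingredients one at a time. With equal risk aversions, an equilibrium always exists if $N=2$ or $q=2$ (Proposition~\ref{prop:two}), so the failure occurs exactly in the regime that is new in \cite{KSSZ}. On short horizons an equilibrium exists for any number of agents and an open dense set of initial holdings (Theorem~\ref{thm:short}). We know of no earlier existence result with $q<2$ in which agents penalize the variance of the endogenous price. Finally, non-existence persists for constant costs and a suitable bounded dividend, provided that a claim known to be riskless must trade at par (Theorem~\ref{thm:bond}).

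The first-order conditions we use are those of \cite{BFHM,HMP,GMS}, and the existence proof adapts Tevzadze's contraction \cite{Tev}. The closest precedent for the negative results is the example of Frei and dos Reis \cite{FdR}, where a system of quadratic backward SDEs has no solution because a quadratic variation lacks an exponential moment; see also \cite{KP}. A similar effect drives one stage of our construction. Here, however, each stage produces only a finite amplification, and infinitely many stages have to be linked through the agents' optimal trades.

\paragraph{Organization of the Paper}
Section~\ref{s:model} describes the market. Section~\ref{s:main} gives the construction and the main theorem. Section~\ref{s:abl} examines the role of each assumption. The proofs are in the appendices.

\paragraph{Notation}
The space $(\Omega,\cF,(\cF_t)_{t\in[0,T]},\PP)$ satisfies the usual conditions, has trivial $\cF_0$, and carries a $d$-dimensional $(\cF_t)$-Brownian motion $B$ with first coordinate $W$. The filtration may be larger than that of $B$ unless we call it Brownian. We write $\EE_t$ and $\PP_t$ for conditioning on $\cF_t$ and use right-continuous versions. The Euclidean norm is $\|\cdot\|$, and $\|z\|_{\BMO}^2=\sup_\tau\|\EE_\tau\int_\tau^T\|z_u\|^2du\|_{L^\infty}$, the supremum being over stopping times.

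\section{Market Equilibrium Models}\label{s:model}

\subsection{Risk Sharing Economy}
There is a safe asset with zero interest rate and a risky asset in supply $s>0$, with price
\begin{equation}\label{eq:S}
dS_t=\mu_t\,dt+\sigma_t\,dB_t,\qquad S_T=\mfS .
\end{equation}
The dividend $\mfS$ is a given integrable functional of $B$, and $(S_0,\mu,\sigma)$ is to be determined. Agent $n\in\{1,\dots,N\}$, $N\ge2$, has risk aversion $\gamma_n>0$ and holds $\varphi_{n,t}=\varphi_{n,0}+\int_0^t\dot\varphi_{n,u}du$ shares, where $\sum_n\varphi_{n,0}=s$.

Trading at rate $\dot\varphi$ costs $\Lambda_t|\dot\varphi|^q/q$ per unit of time, where $q\in(1,2]$. Fix $\lambda>0$. For $p\in[1,\infty)$, let $\cL^p$ be the set of progressively measurable processes $\Lambda\ge\lambda$ in $L^p(dt\otimes\PP)$. It is a complete metric space. A \emph{liquidity process} is an element of $\cL^1$.

\subsection{Individual Optimization Problems}
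Agent $n$ takes the price as given and maximizes the LQ functional
\begin{equation}\label{eq:J}
\mathcal J_n(\dot\varphi)=\EE\int_0^T\Big(\varphi_t\mu_t-\frac{\gamma_n}{2}\varphi_t^2\|\sigma_t\|^2-\frac{\Lambda_t}{q}|\dot\varphi_t|^q\Big)dt .
\end{equation}
A progressively measurable trading rate is \emph{admissible} if each of the three terms is $dt\otimes\PP$-integrable. This is the LQ model of \cite{KSSZ} with zero endowments.

\subsection{Equilibrium}
\begin{definition}
A price \eqref{eq:S} is a \emph{Radner equilibrium} if every agent has an optimal admissible rate $\dot\varphi_n$ and $\sum_n\dot\varphi_n=0$.
\end{definition}

Put $k=s/\sum_n\gamma_n^{-1}$. Without frictions, agent $n$ would hold $k/\gamma_n$ shares. The \emph{misallocation} $x_t=(\varphi_{n,t}-k/\gamma_n)_n$ takes values in $\HH=\{a\in\RR^N:\sum_na_n=0\}$. We give $\HH$ the inner product $\langle a,b\rangle=\sum_n\gamma_na_nb_n$, with norm $|\cdot|$. Let
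\[
\nu=\frac1{q-1},\qquad g(y)=\operatorname{sign}(y)|y|^\nu,\qquad f(a)=\frac1q\sum_n|a_n|^q .
\]
For $a\in\HH$ define $\Psi(a)\in\RR$ and $v(a)\in\HH$ by
\begin{equation}\label{eq:Psi}
\sum_ng\big(\gamma_na_n+\Psi(a)\big)=0,\qquad v(a)_n=g\big(\gamma_na_n+\Psi(a)\big).
\end{equation}
These maps are continuous and positively homogeneous, of degrees $1$ and $\nu$. The gradient of $f$ on $\HH$ satisfies $\nabla f(y)=a$ exactly when $g^{-1}(y_n)-\gamma_na_n$ does not depend on $n$. Hence $v$ is the inverse of $\nabla f$, and it is a homeomorphism of $\HH$. We call $a$ \emph{regular} if no coordinate of $v(a)$ vanishes. The regular points form an open dense cone on which $\Psi$ and $v$ are smooth.

Define the price discount, the expected remaining variance and the variance-weighted misallocation by
\[
D_t=\EE_t[\mfS]-S_t,\qquad U_t=\EE_t\int_t^T\|\sigma_u\|^2du,\qquad A_t=\EE_t\int_t^Tx_u\|\sigma_u\|^2du .
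\]
The process $D$ is continuous, because $\mfS$ is a functional of $B$.

\begin{lemma}[Equilibrium Conditions]\label{lem:foc}
A price \eqref{eq:S} and admissible rates with $\sum_n\dot\varphi_n=0$ form an equilibrium if and only if $\EE\int_0^T(|\mu_t|+\|\sigma_t\|^2)dt<\infty$ and
\begin{equation}\label{eq:foc}
D_t=kU_t-\Psi(A_t),\qquad \dot x_t=-\Lambda_t^{-\nu}v(A_t).
\end{equation}
\end{lemma}

If $N=2$ or $q=2$, then $\Psi$ is linear. Otherwise it is curved, and fluctuations of $A$ add an It\^o term to the expected return. This term causes the failure of existence.

\section{Non-Existence for Equilibrium Models}\label{s:main}

Let $q\in(1,2)$. Informally, the construction rests on the following loop. A discount of size $K$ comes with variance of size $K$, which makes the agents trade. Since costs are not quadratic, a trade of size $\eta$ also turns the vector $x$ by an angle of order $\eta$. News about whether there will be time for this trade therefore moves $A$ sideways by about $\eta K$. Where $\Psi$ is convex, each such move raises the discount. If the news can reverse many times, the discount beforehand is much larger than $K$, and the loop can start again.

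\subsection{Skewed Allocations}\label{ss:skew}
Suppose the agents are partitioned into three nonempty \emph{types}, with $\gamma_n$ constant on each type. Different types may have the same risk aversion. Let $\VV\subset\HH$ be the plane of vectors that are constant on types. Let $e_1$ maximize $f$ on the unit circle of $\VV$, with its sign chosen so that it is positive on exactly one type. Let $e_2\in\VV$ be a unit vector orthogonal to $e_1$, and put
\[
e(\theta)=e_1\cos\theta+e_2\sin\theta,\qquad m(\theta)=f(e(\theta)),\qquad \cC_\theta=\{\rho\, e(\vartheta):\rho\ge0,\ 0\le\vartheta\le\theta\}.
\]
We write $\arg a$ for the polar angle of $a\ne0$ in this frame. Let $\theta_1$ be the largest number in $(0,\pi/4]$ such that, on $(0,\theta_1)$, we have $m'<0$ and no coordinate of $e(\theta)$ vanishes. Put $\theta_0=\arg\nabla f(e(\theta_1))$.

\begin{definition}\label{def:skew}
The initial allocation is \emph{skewed} if, for some such choice of types and frame, $x_0\in\VV\setminus\{0\}$, the angle $\theta_*=\arg x_0$ lies in $(0,\theta_0)$, and $\Psi\le k/2$ on the triangle
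\[
\Delta=\{a\in\cC_{\theta_*}:\langle e_1,a\rangle\le\langle e_1,x_0\rangle\}.
\]
\end{definition}

\begin{lemma}[Skewed Allocations Exist]\label{lem:skew}
\leavevmode
\begin{enumerate}
\item[(i)] The objects above are well defined and $\theta_0>0$. The skewed allocations contain an open subset of $\VV$ with $0$ in its closure.
\item[(ii)] If $N=3$ and $\gamma_1=\gamma_2=\gamma_3$, then every allocation with three distinct holdings whose median is below their mean is skewed.
\end{enumerate}
\end{lemma}

\subsection{Scenario Trees}\label{ss:tree}
A \emph{toss} on $[t,t']$ with success probability $\pi$ succeeds if $W_{t'}-W_t$ is below its $\pi$-quantile. Fix a large number $K_0$ and let $K_{j+1}=K_j^{9/8}$. We define finite trees $\cT_j$ recursively.

The tree $\cT_0$ is a single leaf, called a \emph{seed}. Given $\cT_j$, write $K=K_j$ and
\begin{equation}\label{eq:par}
\eta=K^{-1/8},\quad H=\eta K,\quad L=K^{9/8},\quad R=K^3,\quad \delta=K^{-3\nu-5},\quad w=\eta K^{-\nu}.
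\end{equation}
The tree $\cT_{j+1}$ starts at a node $\mathsf F_{\lceil L\rceil}$ and unfolds by the following rules. Each toss takes time $\delta$.
\begin{itemize}
\item At a \emph{fork} $\mathsf F_i$ with $i\ge1$, a fair toss leads to $\mathsf H_i$ or to $\mathsf C_i$.
\item At a \emph{hot node} $\mathsf H_i$, a fair toss leads to $\mathsf F_{i-1}$ or to a window node.
\item At a \emph{cold node} $\mathsf C_i$, a toss leads to $\mathsf F_{i-1}$ with probability $1/R$, and otherwise to a \emph{quiet leaf}.
\item At a \emph{window node}, one waits for time $w$ and then arrives at a cold node $\mathsf C_1$. The waiting interval is called the \emph{window}.
\item Each node $\mathsf F_0$ is the root of a copy of $\cT_j$.
\end{itemize}
Tosses will be too short for appreciable trading, whereas windows allow a trade of size about $\eta$.

We place the trees on rare events near time zero. For $J\ge1$ let $t_J=K_J^{-\nu-1}$, and perform a toss on $[t_{J+1},t_J]$ with success probability $\pi_J=\exp(-\sqrt{K_J})$. Let $\Omega_J$ be the event that this toss succeeds and all those with larger index fail. On $\Omega_J$, start $\cT_J$ at time $t_J$. The events $\Omega_J$ are disjoint. For large $K_0$ we have $\pi_J/2\le\PP(\Omega_J)\le\pi_J$, and every tree ends before time $3/K_0$, since $(2\lceil L\rceil+1)\delta+w\le1/K$.

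\subsection{Main Theorem}
Consider the linear dividend
\begin{equation}\label{eq:lin}
\mfS=\alpha W_T+\beta T,\qquad \alpha>0,\ \beta\in\RR .
\end{equation}
Call a liquidity process \emph{explosive} if it admits no Radner equilibrium for \eqref{eq:lin} and if, in addition, any equilibria $S^i$ for dividends $\mfS^i\to\mfS$ in $L^1$ satisfy $S_0^i\to-\infty$.

\begin{theorem}[Generic Non-Existence]\label{thm:main}
Let $q\in(1,2)$ and let the initial allocation be skewed. There is $T_0$, depending only on $q,s,(\gamma_n),x_0,\alpha$ and $\lambda$, such that the following hold for every $T\ge T_0$.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there is an explosive liquidity process that starts at $\lambda$, is constant apart from at most one upward jump, jumps with probability at most $\epsilon$, and has $\EE[\Lambda_T^p]<\infty$ for all $p<\infty$. It is an adapted functional of $W$, and the same functional works on every filtered space.
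\item[(ii)] For every $p\in[1,\infty)$, the explosive processes contain a dense $G_\delta$ subset of $\cL^p$.
\end{enumerate}
\end{theorem}

The process in (i) is explicit. It jumps from $\lambda$ to $K_J^8$ when a quiet leaf of the tree on $\Omega_J$ is reached, for $J$ at least some $J_0$.

\begin{remark}
The obstruction is visible in bounded models. Keeping only the tree on one $\Omega_J$ gives a liquidity process with two values and finitely many possible jump dates. The proof shows that every equilibrium for it has $D_0\ge K_J/2$, although these processes converge to the constant $\lambda$ in every $\cL^p$ as $J\to\infty$.
\end{remark}

\begin{remark}
The discriminator of \cite{KSSZ} penalizes the mean square of $S_T-\mfS$. For an explosive liquidity process, any continuous-time scheme that achieves optimality and clearing exactly and sends this loss to zero must send $S_0$ to $-\infty$. The particular experiments in \cite{KSSZ} have constant costs, nonzero endowments and $x_0=0$. Our theorems do not cover them.
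\end{remark}

\section{Ablation Study of the Assumptions}\label{s:abl}

\subsection{Two Agents or Quadratic Trading Costs}
For equal risk aversions and quadratic costs, the price is known to decouple from the trading problem \cite{HMP,MSY}. The same argument gives the following statement.

\begin{proposition}\label{prop:two}
Let all risk aversions be equal, let $N=2$ or $q=2$, and let the dividend be bounded or given by \eqref{eq:lin}. For every horizon, liquidity process and initial allocation, the frictionless price $-\frac1{2k}\log\EE_t[e^{-2k\mfS}]$ is an equilibrium.
\end{proposition}

Together with Lemma~\ref{lem:skew} and Theorem~\ref{thm:main}, this yields a dichotomy.

\begin{corollary}
Let $N\ge2$ agents have equal risk aversions and let $q\in(1,2]$. An equilibrium for \eqref{eq:lin} exists for every horizon, liquidity process and initial allocation if and only if $N=2$ or $q=2$.
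\end{corollary}

\subsection{Short Horizons}
In the next result the number of agents and their risk aversions are arbitrary.

\begin{theorem}[Existence for Small Dividend Risk]\label{thm:short}
Let the filtration be Brownian, let $q\in(1,2]$ and let $x_0$ be regular. There are $\epsilon_0,r>0$, depending only on $q,s,(\gamma_n)$ and $x_0$, with the following property. Suppose that $\mfS=\EE[\mfS]+\int_0^Tz\,dB$ and that $\zeta=\|z\|_{\BMO}$ satisfies
\[
0<\zeta\le\epsilon_0,\qquad T(\zeta^2/\lambda)^\nu\le\epsilon_0 .
\]
Then, for every liquidity process, there is exactly one equilibrium with $\|\sigma\|_{\BMO}\le2\zeta$ and $|x-x_0|\le r$. If $Z^1,\dots,Z^d$ denote the volatilities of $A$, its return on $\{U>0\}$ is
\begin{equation}\label{eq:mu}
\mu=\big(k-\Psi'(A)x\big)\|\sigma\|^2+\frac12\sum_{i=1}^d\Psi''(A)[Z^i,Z^i].
\end{equation}
\end{theorem}

For \eqref{eq:lin} we have $\zeta=\alpha\sqrt T$, and skewed allocations are regular by Lemma~\ref{lem:geo}. In the Brownian filtration, the economy of Theorem~\ref{thm:main} thus has an equilibrium for every liquidity process when $T$ is small, and only for a meagre set of them when $T$ is large.

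\subsection{Constant Trading Costs}
A \emph{bond} with face value $F$ is a dividend with values in $\{0,F\}$. A price \emph{respects par} if, for every $t$, we have $S_t=F$ a.s.\ on $\{\PP_t(\mfS=F)=1\}$. This excludes self-fulfilling volatility after the payoff has become certain. Prices of that kind already occur in the frictionless LQ model, where they are ruled out by integrability conditions \cite[Remark 4.4]{HMP}.

\begin{theorem}[Non-Existence with Constant Costs]\label{thm:bond}
Let $q\in(1,2)$, let the initial allocation be skewed, and let $\Lambda\equiv\lambda>0$ and $T>0$ be arbitrary. For every sufficiently large $F$ and every $\epsilon>0$, there is a bond with face value $F$ and default probability at most $\epsilon$ for which no equilibrium respects par. If the filtration is Brownian, this bond has no equilibrium with bounded price and none with $\|\sigma\|_{\BMO}<\infty$.
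\end{theorem}

\section{Conclusion}
For LQ preferences, a third agent and a non-quadratic cost together make the clearing price a nonlinear function of the agents' marginal valuations. The curvature of this function is harmless for small dividend risk and regular initial holdings. For large risk it can feed back into the volatility until no finite price clears the market. A global existence theorem, or a convergence theorem for a numerical method, therefore needs assumptions that exclude this feedback. Our examples use news at arbitrarily short time scales near time zero. We do not know whether existence can fail for smooth Markovian data with constant costs, or whether the par condition in Theorem~\ref{thm:bond} can be dropped.

\appendix

\section{First-Order Conditions for Individual Optimizations}\label{a:foc}

\begin{proof}[Proof of Lemma~\ref{lem:foc}]
Clearing gives $s\le\sum_n|\varphi_n|$ and $s^2\le N\sum_n\varphi_n^2$. So admissibility makes $\mu$ and $\|\sigma\|^2$ integrable, and $D_t=\EE_t\int_t^T\mu\,du$. The process $Q_n=\mu-\gamma_n\varphi_n\|\sigma\|^2$ is then integrable, and
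\[
Y_{n,t}:=\EE_t\int_t^TQ_{n,u}\,du=D_t-kU_t-\gamma_nA_{n,t}.
\]
Bounded perturbations of an admissible rate are admissible. Differentiating \eqref{eq:J} along them shows that an optimal rate satisfies $\Lambda g^{-1}(\dot\varphi_n)=Y_n$. Clearing then reads $\sum_ng(\gamma_nA_n+kU-D)=0$, which gives \eqref{eq:foc}. By right-continuity, the first identity holds for all $t$.

Conversely, \eqref{eq:foc} gives $\Lambda g^{-1}(\dot\varphi_n)=Y_n$. If $\dot\varphi_n+\dot h$ is admissible and $h_0=0$, concavity yields
\[
\mathcal J_n(\dot\varphi_n+\dot h)-\mathcal J_n(\dot\varphi_n)\le\EE\int_0^T(hQ_n-\dot hY_n)\,dt,
\]
and both products are integrable. The right side vanishes by Fubini's theorem when the total variation of $h$ is bounded. By dominated convergence, this extends first to bounded $h$, by stopping, and then to all $h$, by truncation.
\end{proof}

For any clearing allocation, $\sum_n\gamma_n\varphi_n^2=ks+|x|^2$. Summing \eqref{eq:J} over $n$ shows that an equilibrium misallocation minimizes
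\begin{equation}\label{eq:plan}
\EE\int_0^T\Big(\tfrac12|x_t|^2\|\sigma_t\|^2+\Lambda_tf(\dot x_t)\Big)dt
\end{equation}
over admissible $\HH$-valued paths starting at $x_0$, with $\sigma$ held fixed. By strict convexity it is the only minimizer.

\section{Analysis of the Scenario Trees}\label{a:tree}

Throughout this appendix $q\in(1,2)$, so $\nu>1$.

\subsection{Geometry of the Clearing Map}

\begin{proof}[Proof of Lemma~\ref{lem:skew}]
(i) A nonzero vector of $\VV$ vanishes on at most one type. If a maximizer $e_1$ vanished on a type, we would have $m(\theta)+m(-\theta)-2m(0)=c|\sin\theta|^q+O(\theta^2)$ with $c>0$. This contradicts maximality. Hence one of $\pm e_1$ is positive on exactly one type and negative on the other two.

The function $m$ is analytic on the maximal interval around $0$ where no coordinate of $e(\theta)$ vanishes. It is not constant there, because $m''\to+\infty$ at the endpoints. So $m'<0$ immediately to the right of the maximum at $0$, and $\theta_1$ is well defined.

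Both $\nabla f$ and $v$ preserve $\VV$. We have $\nabla f(e(\theta))=qm(\theta)e(\theta)+m'(\theta)e'(\theta)$, and this vector has angle
\[
\chi(\theta)=\theta+\arctan\frac{m'(\theta)}{qm(\theta)} .
\]
Since $\nabla f$ is a homogeneous bijection, the continuous function $\chi$ is injective. It is increasing because $\chi(\theta+2\pi)=\chi(\theta)+2\pi$. As $\chi(0)=0$, we get $0<\theta_0=\chi(\theta_1)\le\theta_1$. Finally, the condition $\Psi\le k/2$ on $\Delta$ holds whenever $|x_0|$ is small.

(ii) A unit vector $y$ is critical for $f$ on the circle exactly when the three points $(y_n,g^{-1}(y_n))$ are collinear. Suppose its coordinates are distinct and nonzero. Up to sign and order, $y=(-a,-b,a+b)$ with $0<b<a$, and collinearity means that
\[
(a+2b)a^\rho-(2a+b)b^\rho-(a-b)(a+b)^\rho=0\qquad\text{at }\rho=q-1 .
\]
A nontrivial combination of three distinct exponentials has at most two real zeros. This one vanishes at $\rho=1$ and $\rho=3$, so $y$ is not critical.

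The maximizers therefore have two equal coordinates, and by symmetry every unit vector with two equal coordinates is a maximizer. Order the agents by their initial holdings, and take $e_1$ along $(-1,-1,2)$ and $e_2$ along $(-1,1,0)$. Then $\theta_1=\pi/6$, where $e(\theta_1)$ points along the critical direction $(-1,0,1)$. Hence $\theta_0=\pi/6$. The allocations in (ii) have angles in $(0,\pi/6)$. A vector $y\in\cC_{\pi/6}$ has the form $(-a,-b,a+b)$ with $a,b\ge0$. Since $\nu>1$, we get $\sum_ng(\gamma_ny_n)\ge0$, and so $\Psi(y)\le0$.
\end{proof}

From now on $x_0$ is skewed and $\cC=\cC_{\theta_*}$. We put
\[
\ell_\theta(a)=-\langle e'(\theta),a\rangle=|a|\sin(\theta-\arg a),
\]
a linear form that is nonnegative on $\cC_\theta$ for $0\le\theta\le\theta_*$.

\begin{lemma}[Rotation and Convexity]\label{lem:geo}
\leavevmode
\begin{enumerate}
\item[(i)] Every $a\in\cC\setminus\{0\}$ is regular and satisfies $\langle e_1,v(a)\rangle>0$. Moreover, $\langle e'(\theta),v(e(\theta))\rangle>0$ for $0<\theta\le\theta_*$.
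\item[(ii)] There is $c>0$ such that, for all $a,b\in\cC\setminus\{0\}$,
\[
\Psi(a)+\Psi(b)-\Psi(a+b)\ge c\min\{|a|,|b|\}\,(\arg a-\arg b)^2 .
\]
In particular, $\Psi$ is sublinear on $\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le\theta\le\theta_*$, the vector $v(e(\theta))$ has angle $\chi^{-1}(\theta)\in[0,\theta_1)$. This angle exceeds $\theta$ when $\theta>0$, because $m'<0$ on $(0,\theta_1)$. This proves (i), and shows that $v(a)$ has the sign pattern of $e_1$.

Fix $a\in\cC\setminus\{0\}$ and $z\in\VV$. Put $y_n=\gamma_na_n+\Psi(a)$ and $\xi_n=(\gamma_nz_n+\Psi'(a)z)/y_n$. Label the two types on which $y_n<0$ by $i=1,2$. Let $\xi^{(i)}$ be the value of $\xi_n$ on type $i$, and let $b_i>0$ be the sum of $-g(y_n)$ over that type. Equation \eqref{eq:Psi} and its derivative along $z$ give $\sum_ng(y_n)=\sum_ng(y_n)\xi_n=0$. The second derivative then gives
\[
\Psi''(a)[z,z]\sum_ng'(y_n)=-\nu(\nu-1)\sum_ng(y_n)\xi_n^2=\nu(\nu-1)\frac{b_1b_2}{b_1+b_2}\big(\xi^{(1)}-\xi^{(2)}\big)^2 .
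\]
If this vanishes, all $\xi_n$ equal some $\xi$. Then $\gamma_n(z_n-\xi a_n)$ does not depend on $n$, which in $\HH$ forces $z=\xi a$. Hence $\kappa(\theta)=\Psi''(e(\theta))[e'(\theta),e'(\theta)]$ has a positive minimum on $[0,\theta_*]$.

Let $\phi=\arg(a+b)$. By homogeneity, for $y\in\{a,b\}$,
\[
\Psi(y)-\Psi'(a+b)y=|y|\int_\phi^{\arg y}\kappa(\theta)\sin(\arg y-\theta)\,d\theta\ge c|y|(\arg y-\phi)^2 .
\]
Adding these two inequalities proves (ii).
\end{proof}

\subsection{Properties of Every Equilibrium}

\begin{lemma}[Invariant Cones]\label{lem:inv}
Consider an equilibrium for any dividend and any liquidity process.
\begin{enumerate}
\item[(i)] Almost surely, $x_t\in\Delta$ and $A_t\in\cC$ for all $t$. If $t\le u$ and $x_t\ne0$, then $x_u,A_u\in\cC_{\arg x_t}$.
\item[(ii)] For $t\le u$,
\begin{equation}\label{eq:gap}
D_t\ge\EE_t[D_u]+\frac k2\,\EE_t\int_t^u\|\sigma\|^2+\EE_t[\Psi(A_u)]-\Psi(\EE_t[A_u]).
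\end{equation}
\item[(iii)] We have $\mu\ge\frac k2\|\sigma\|^2$, and $D$, $e^{-kS}$ and $e^{-kS/2}$ are nonnegative supermartingales. For a constant $C$ depending only on $q,s,(\gamma_n)$ and $x_0$,
\begin{equation}\label{eq:size}
\tfrac k2U\le D\le CU,\qquad |A|\le CD,\qquad |\dot x|\le C\Lambda^{-\nu}D^\nu .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Pi$ be an $\cF_t$-measurable map into $\HH$, defined on a convex set that contains the path of $x$ after time $t$. Suppose that $\Pi$ fixes $x_t$, does not increase $|\cdot|$, and is $1$-Lipschitz for the norm $\|a\|_q=(\sum_n|a_n|^q)^{1/q}$. Replacing $x$ by $\Pi(x)$ after time $t$ gives an admissible path and does not increase \eqref{eq:plan}. By uniqueness of the minimizer, $x=\Pi(x)$ on $[t,T]$. We use this observation three times.

First, averaging within types shows that $x$ stays in $\VV$. Next, for $0\le\theta\le\theta_*$ and $a\in\VV$, put
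\[
p_\theta(a)=\frac{\langle\nabla f(e(\theta)),a\rangle}{qm(\theta)}=\langle e(\theta),a\rangle+\frac{m'(\theta)}{qm(\theta)}\langle e'(\theta),a\rangle .
\]
By H\"older's inequality, $a\mapsto p_\theta(a)e(\theta)$ is a projection of norm one for $\|\cdot\|_q$. For $\theta=0$ it is also the orthogonal projection onto $\RR e_1$. Let $\Pi$ be this projection on $\{\langle e_2,a\rangle<0\}$ and the identity elsewhere. It follows that $x$ stays in the half-plane $\{\langle e_2,a\rangle\ge0\}$.

Finally, on this half-plane let $\Pi$ be the identity on $\cC_\theta$ and $p_\theta(a)^+e(\theta)$ elsewhere. This map is continuous and piecewise linear with pieces of norm at most one, so it is $1$-Lipschitz for $\|\cdot\|_q$. Outside $\cC_\theta$ we have $\langle e'(\theta),a\rangle\ge0$. Since $m'(\theta)\le0$, this gives $p_\theta(a)^+\le|a|$. Taking $t=0$ and $\theta=\theta_*$ shows that $x$ stays in $\cC$. Taking $\theta=\arg x_t$ on $\{x_t\ne0\}$, and leaving the path unchanged on $\{x_t=0\}$, shows that $x_u\in\cC_{\arg x_t}$ for $u\ge t$.

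These inclusions pass to $A_u$ because the cones are closed and convex. They extend from rational $t$ to all $t$ by right-continuity. By \eqref{eq:foc} and Lemma~\ref{lem:geo}(i), $\langle e_1,x\rangle$ is nonincreasing, so $x$ stays in $\Delta$.

(ii) We have $A_t=\EE_t[A_u]+\EE_t\int_t^ux\|\sigma\|^2$. Sublinearity and the bound $\Psi\le k/2$ on $\Delta$ give
\[
\Psi(A_t)\le\Psi(\EE_t[A_u])+\frac k2\,\EE_t\int_t^u\|\sigma\|^2 .
\]
Now use $D=kU-\Psi(A)$ at times $t$ and $u$.

(iii) By (ii) and Jensen's inequality, $\int_0^\cdot(\mu-\frac k2\|\sigma\|^2)dt$ is a submartingale. It is continuous and of finite variation, so it is nondecreasing. This gives the bound on $\mu$, the inequality $D\ge\frac k2U$ and, with It\^o's formula, the supermartingale properties. The remaining bounds follow from \eqref{eq:foc} and the boundedness of $\Delta$.
\end{proof}

\subsection{Amplification of the Discount}

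Fix $J$, an equilibrium, and the tree $\cT_J$ started on $\Omega_J$. Each node of the unfolded tree has a deterministic time. Statements ``at a node'' hold almost surely on the event that it is reached. Let $t_*\in[3/K_0,T]$.

To obtain a conclusion that is stable under perturbation of the data, we allow an exceptional event $\cZ\in\cF_T$. Put $\varepsilon=\exp(-K_J^2)$. The \emph{height} of a node is the largest number of edges from it to a leaf. A node of height $h$ at time $t$ is \emph{clean} if $\PP_t(\cZ)\le\varepsilon^{2h+1}$. A time $u$ in the window of a window node of height $h$ is \emph{clean} if $\PP_u(\cZ)\le\varepsilon^{2h}$. By the maximal inequality, each of the following has conditional probability at least $1-\varepsilon$:
\begin{itemize}
\item after a clean node, the next node is clean;
\item after a clean window node, all times of its window are clean;
\item after a clean time in a window, the node at its end is clean.
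\end{itemize}
If $\cZ=\emptyset$, then all nodes and times are clean.

\begin{proposition}[Amplification]\label{prop:amp}
For every $C_0$ there is $K_*$, depending only on $C_0,q,s,(\gamma_n),x_0$ and $\lambda$, with the following property. Let $K_0\ge K_*$ and assume:
\begin{enumerate}
\item[(a)] For $t\le t_*$ and $y\ge0$,
\begin{align*}
\PP_t\Big(\Big\{\sup_{[t,t_*]}D\ge y\Big\}\setminus\cZ\Big)&\le e^{C_0-k(y-D_t)/2},\\
\PP_t\Big(\Big\{\sup_{[t,T]}D\ge y\Big\}\setminus\cZ\Big)&\le e^{C_0K_0-k(y-D_t)/2}.
\end{align*}
\item[(b)] Off $\cZ$, each window $[t,t+w]$ that is entered satisfies $\int_t^{t+w}\Lambda^{-\nu}\ge w\lambda^{-\nu}/2$. Off $\cZ$, if a quiet leaf is reached at time $t$, then $\int_t^T\Lambda^{-\nu}\mathbf 1_{\{D>0\}}\le K_J^{-3\nu-3}$.
\item[(c)] At every clean seed, $D\ge K_0$.
\item[(d)] $\PP(\cZ)\le\pi_J\varepsilon^{2h+1}/8$, where $h$ is the height of the root of $\cT_J$.
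\end{enumerate}
Then $D_0\ge K_J/2$.
\end{proposition}

\begin{proof}
\textbf{Step 1 -- Setup.}
The positive constants $c,C,c_i,C_i$, and those implicit in $O(\cdot)$, depend only on the quantities listed for $K_*$. We take $K_*$ as large as the estimates below require.

Choose $r>0$ so that $a\in\cC$ and $|a-x_0|\le2r$ imply $|a|\ge|x_0|/2$ and $\arg a\ge\theta_*/2$. Put $r_j=r+4\sum_{i\ge j}K_i^{-1/8}$, so that $r_j\le2r$. We prove by induction on $j\le J$ that
\begin{equation}\label{eq:ind}
D\ge K_j\ \text{ at every clean root of a copy of $\cT_j$ at which }|x-x_0|<r_j .
\end{equation}
For $j=0$ this is (c). Assume it for some $j<J$ and use the parameters \eqref{eq:par}, so that $r_{j+1}=r_j-4\eta$. Steps 2--5 concern the nodes introduced in passing from $\cT_j$ to $\cT_{j+1}$.

At a clean node with time $t$ we have $\PP_t(\cZ)\le\varepsilon\le1/(4R)$. Hence (a) gives the implication
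\begin{equation}\label{eq:rise}
\PP_t\Big(\sup_{[t,t_*]}D\ge y\Big)\ge\frac1{2R}\quad\Longrightarrow\quad D_t\ge y-C\log K .
\end{equation}

\medskip\noindent\textbf{Step 2 -- Cold Nodes.}
We claim that at a clean cold node with time $t$ and $D_t\le R$,
\begin{equation}\label{eq:cold}
|A_t-U_tx_t|\le C .
\end{equation}
Suppose that the toss leads to a quiet leaf, that $\cZ$ does not occur, and that $\sup_{[t,T]}D<2R$. Then \eqref{eq:size} and (b) give, for a suitable $C_1$,
\[
\int_t^T|\dot x|\le CR^\nu\big(\delta+K_J^{-3\nu-3}\big)<C_1/R .
\]
Let $\tau$ be the first time $u\ge t$ at which $D_u\ge2R$ or $|x_u-x_t|\ge C_1/R$, capped at $T$. By (a),
\[
\PP_t(\tau<T)\le1/R+\varepsilon+e^{C_0K_0-kR/2}\le3/R .
\]
Since $D$ is continuous, $U_\tau\le CR\,\mathbf 1_{\{\tau<T\}}$. As $x$ is bounded,
\[
|A_t-U_tx_t|\le\EE_t\int_t^T|x_u-x_t|\,\|\sigma_u\|^2du\le C_1U_t/R+C\,\EE_t[U_\tau]\le C .
\]

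\medskip\noindent\textbf{Step 3 -- Agents Trade During a Window.}
Consider a window $[t,t+w]$. Suppose first that its end node $\mathsf C_1$ is clean, with $D\le R$ and $|x-x_0|<r_j-\eta$ there. With conditional probability at least $1/R-\varepsilon\ge1/(2R)$, the next node is a clean root of $\cT_j$. On that event, either $D$ reaches $K$ during the toss, or $x$ moves by at most $C\delta K^\nu<\eta$ and \eqref{eq:ind} gives $D\ge K$ at the root. By \eqref{eq:rise}, $D_{t+w}\ge K/2$. Then \eqref{eq:size} and \eqref{eq:cold} give $|A_{t+w}|\ge cK$.

Now fix $u\in[t,t+w]$, and suppose that $u$ is clean and $|x_u-x_0|<r_j-2\eta$. With conditional probability at least $1/2$ the end node is clean. In that case one of the following occurs:
\begin{itemize}
\item $D_{t+w}>R$;
\item $|x_{t+w}-x_u|\ge\eta$, so that $\eta\le Cw\sup_{[u,t+w]}|A|^\nu$ and thus $\sup_{[u,t+w]}|A|\ge cK$;
\item the preceding paragraph applies, and $|A_{t+w}|\ge cK$.
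\end{itemize}
The process $\langle e_1,A\rangle+KD/R$ is a nonnegative supermartingale, and $\langle e_1,A\rangle\ge|A|/2$. In each case it reaches a level $cK$. The maximal inequality therefore yields
\begin{equation}\label{eq:large}
|A_u|+KD_u/R\ge c_1K .
\end{equation}
Apply this for rational $u$ and for $u=t+w$, and use right-continuity. On the event that all times of the window are clean, \eqref{eq:large} then holds simultaneously for all $u$ in the window with $|x_u-x_0|<r_j-2\eta$.

\medskip\noindent\textbf{Step 4 -- Trading Turns the Misallocation.}
We claim that at a clean window node with time $t$ and $|x_t-x_0|<r_j-3\eta$,
\begin{equation}\label{eq:hot}
\ell_{\arg x_t}(A_t)+HD_t/R\ge cH .
\end{equation}
Let $\theta=\arg x_t\in[\theta_*/2,\theta_*]$. By Lemma~\ref{lem:inv}, $X=\ell_\theta(A)+HD/R$ is a nonnegative supermartingale on $[t,T]$. With conditional probability at least $1/2$, all times of the window are clean and $\cZ$ does not occur. It suffices to show that on this event $X$ reaches $c_2H$, for a suitable $c_2\le c_1/2$.

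Suppose that $X<c_2H$ throughout the window on such a path. Let $\tau$ be the first time $u\ge t$ with $|x_u-x_t|\ge\eta$, capped at $t+w$. On $[t,\tau]$, inequality \eqref{eq:large} gives
\[
|A|\ge c_1K/2,\qquad 0\le\sin(\theta-\arg A)\le\frac{c_2H}{|A|}\le\eta .
\]
Since $\eta$ is small, Lemma~\ref{lem:geo}(i) and uniform continuity give $\langle e'(\theta),v(A)\rangle\ge c|v(A)|$. By \eqref{eq:foc}, on $[t,\tau]$ we therefore have
\[
\ell_\theta(\dot x)\ge c|\dot x|,\qquad |\dot x|\ge c\Lambda^{-\nu}K^\nu .
\]
The length of the path of $x$ on $[t,\tau]$ is at least $\eta$ if $\tau<t+w$. Otherwise it is at least $cwK^\nu=c\eta$, by (b). As $\ell_\theta(x_t)=0$, we obtain $\ell_\theta(x_\tau)\ge c\eta$.

Lemma~\ref{lem:inv}(i) gives $\arg A_\tau\le\arg x_\tau\le\theta$. Hence
\[
X_\tau\ge\ell_\theta(A_\tau)\ge|A_\tau|\,\frac{\ell_\theta(x_\tau)}{|x_\tau|}\ge c_3H,
\]
where $c_3$ does not depend on $c_2$. Choosing $c_2\le c_3$ gives a contradiction and proves \eqref{eq:hot}.

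\medskip\noindent\textbf{Step 5 -- Each Fork Raises the Discount.}
Consider a clean root of $\cT_{j+1}$ with $|x-x_0|<r_{j+1}$. We may assume $D<R$ there. Let $\tau$ be the first later time at which $D\ge R$, with $\tau=\infty$ if there is none.

In this step we only consider nodes reached from this root without crossing a window or passing beyond an $\mathsf F_0$. Call such a node \emph{good} if it is clean and its time is less than $\tau$. Between the root and a good node, the path of $x$ has length at most $CL\delta R^\nu\le1/R$. In particular, $|x-x_0|<r_j-3\eta$ at good nodes.

We show by induction on $i$ that
\[
D\ge d_i:=\min\{L,K+i\}\quad\text{at every good }\mathsf F_i .
\]
For $i=0$ this is \eqref{eq:ind}. Let $i\ge1$. After a good $\mathsf H_i$ or $\mathsf C_i$, the next node is a clean $\mathsf F_{i-1}$ with conditional probability at least $1/(2R)$. Either that node is good, or $D$ has reached $R\ge d_{i-1}$ on the way. By \eqref{eq:rise},
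\begin{equation}\label{eq:child}
D\ge d_{i-1}-C\log K\ge K/2\quad\text{at every good $\mathsf H_i$ and $\mathsf C_i$.}
\end{equation}

Now take a good $\mathsf F_i$ with time $t$. We may assume $D_t\le L$. By (a), the conditional probability that one of the next two nodes is not good is at most
\[
3\varepsilon+e^{C_0-k(R-L)/2}\le K^{-4}.
\]
Put $t'=t+\delta$, $t''=t+2\delta$, $\theta=\arg x_t$, and
\[
a=\EE_t\big[A_{t'};\ \text{the next node is }\mathsf H_i\big],\qquad b=\EE_t\big[A_{t'};\ \text{the next node is }\mathsf C_i\big].
\]
Both vectors lie in $\cC_\theta$. By \eqref{eq:size} and the supermartingale property of $D$, they have norm at most $CL$.

\emph{The vector $a$.} With conditional probability at least $1/4-K^{-4}$, the node at $t''$ is a good window node. There $\ell_\theta(A_{t''})\ge\ell_{\arg x_{t''}}(A_{t''})$ by Lemma~\ref{lem:inv}(i). Since $\ell_\theta(A)$ is a nonnegative supermartingale after $t$, \eqref{eq:hot} gives
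\[
\ell_\theta(a)\ge cH\big(\tfrac14-K^{-4}\big)-HL/R\ge c'H .
\]
Consequently $|a|\ge cK^{7/8}$ and $\theta-\arg a\ge cH/L=cK^{-1/4}$.

\emph{The vector $b$.} Let $E$ be the event that the node at $t'$ is not good. It contains $\{\tau\le t'\}$, so optional sampling gives
\[
\EE_t[|A_{t'}|;E]\le C\,\EE_t[D_{t'};E]\le C\,\EE_t[D_{t'\wedge\tau};E]\le CRK^{-4}\le C .
\]
At a good $\mathsf C_i$ we have $cK\le U_{t'}\le CR$, by \eqref{eq:size} and \eqref{eq:child}. Together with \eqref{eq:cold} and $|x_{t'}-x_t|\le1/R$, this gives $A_{t'}=U_{t'}x_t+O(1)$ there. Hence $b=\rho x_t+O(1)$ for some $\rho\ge cK$. Consequently $|b|\ge cK$ and $\theta-\arg b\le C/K$.

The angle between $a$ and $b$ is thus at least $cK^{-1/4}$. By Jensen's inequality and Lemma~\ref{lem:geo}(ii),
\[
\EE_t[\Psi(A_{t'})]-\Psi(\EE_t[A_{t'}])\ge\Psi(a)+\Psi(b)-\Psi(a+b)\ge cK^{7/8}K^{-1/2}=cK^{3/8}.
\]
Combining this with \eqref{eq:gap} and \eqref{eq:child}, we find
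\[
D_t\ge(1-K^{-4})(d_{i-1}-C\log K)+cK^{3/8}\ge d_{i-1}+1 .
\]
This completes the induction on $i$. The root is a good $\mathsf F_{\lceil L\rceil}$, so $D\ge L=K_{j+1}$ there. This proves \eqref{eq:ind} for $j+1$.

\medskip\noindent\textbf{Step 6 -- Back to Time Zero.}
By (d) and Markov's inequality, with probability at least $\pi_J/4$ the root of $\cT_J$ is reached and clean and $\cZ$ does not occur. On this event $D$ reaches $K_J$ by time $t_J$. Indeed, if it has not done so earlier, then $|x_{t_J}-x_0|\le Ct_JK_J^\nu<r$, and \eqref{eq:ind} applies. Now (a) gives $\pi_J/4\le e^{C_0-k(K_J-D_0)/2}$. Therefore $D_0\ge K_J-C\sqrt{K_J}\ge K_J/2$.
\end{proof}

\subsection{Proofs of the Non-Existence Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 -- Setup.}
Take $K_0=k\alpha^2T/4$, $t_*=1$ and $C_0=2k+k^2\alpha^2$, with $T$ large. Say that a liquidity process $\Lambda^*$ \emph{follows $\cT_J$} if, on $\Omega_J$ and after $t_J$, it equals $\lambda$ until a quiet leaf is reached and $K_J^8$ from then on.

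We claim that for such a $\Lambda^*$ there is $\epsilon'>0$ with the following property. Every equilibrium whose data $(\Lambda,\mfS')$ satisfy
\[
\EE\int_0^T|\Lambda-\Lambda^*|\,dt+\EE|\mfS'-\mfS|<\epsilon'
\]
has $D_0\ge K_J/2$, and hence $S_0\le\beta T+1-K_J/2$.

\medskip\noindent\textbf{Step 2 -- Verification of the Hypotheses.}
Let
\[
\cZ=\Big\{\int_0^T|\Lambda^{-\nu}-(\Lambda^*)^{-\nu}|\,dt>\epsilon_1\Big\}\cup\Big\{\sup_t|\EE_t[\mfS'-\mfS]|>1\Big\}.
\]
For large $T$ we have $TK_J^{-8\nu}\le\frac12K_J^{-3\nu-3}$ for all $J$. So (b) holds if $\epsilon_1>0$ is small enough, depending on $J$. The function $y\mapsto y^{-\nu}$ is Lipschitz on $[\lambda,\infty)$. By the Markov and Doob inequalities, (d) therefore holds for small $\epsilon'$.

Put $\hat D_t=\alpha W_t+\beta T-S_t$, so that $|\hat D-D|\le1$ off $\cZ$. Since $\mu\ge\frac k2\|\sigma\|^2$, It\^o's formula shows that $\exp(k\hat D_t/2-k^2\alpha^2t/4)$ is a supermartingale. As $k^2\alpha^2T/4=kK_0$, the maximal inequality gives (a).

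At a clean seed with time $t\le1$, the supermartingale property of $e^{-kS}$ and the Cauchy--Schwarz inequality give
\[
e^{k\hat D_t}\ge e^{-k}\,\EE_t\big[e^{-k\alpha(W_T-W_t)};\cZ^c\big]\ge e^{-k}\Big(e^{k^2\alpha^2(T-1)/2}-\sqrt\varepsilon\,e^{k^2\alpha^2T}\Big).
\]
Here $\sqrt\varepsilon\,e^{k^2\alpha^2T}\le e^{4kK_0-K_0^2/2}\le1$, so $\hat D_t\ge2K_0-C$. Since $\PP_t(\cZ)<1$, we also have $|\hat D_t-D_t|\le1$. Thus (c) holds for large $T$, and Proposition~\ref{prop:amp} proves the claim. None of the lower bounds imposed on $T$ depends on $J$.

\medskip\noindent\textbf{Step 3 -- Conclusion.}
For (i), let $\Lambda^*$ follow $\cT_J$ for every $J\ge J_0$ and equal $\lambda$ elsewhere. It jumps with probability at most $\sum_{J\ge J_0}\pi_J$, which is below $\epsilon$ for large $J_0$. Also $\EE[(\Lambda_T^*)^p]\le\lambda^p+\sum_J\pi_JK_J^{8p}<\infty$. The claim applies for every $J\ge J_0$, and $K_J\to\infty$. So $\Lambda^*$ is explosive.

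For (ii) and an integer $i\ge1$, let $\mathcal G_i$ be the set of $\Lambda\in\cL^p$ such that $S_0\le-i$ in every equilibrium with data in some neighbourhood of $(\Lambda,\mfS)$ in $\cL^p\times L^1$. This set is open. Given $\Lambda\in\cL^p$, change it on $\Omega_J\times[t_J,T]$ so that it follows $\cT_J$. The change has norm at most
\[
\|\Lambda\mathbf 1_{\Omega_J}\|_{L^p}+K_J^8(T\pi_J)^{1/p},
\]
which tends to zero as $J\to\infty$. By the claim, the changed process lies in $\mathcal G_i$ for large $J$. So each $\mathcal G_i$ is dense. By Baire's theorem $\bigcap_i\mathcal G_i$ is a dense $G_\delta$ set, and all its elements are explosive.
\end{proof}

The remaining proofs use a standard estimate in the Brownian filtration. If $Y_t=\EE_t\int_t^Th_u\,du$ and $\EE_t\int_t^T|h_u|\,du\le b$ for all $t$, then It\^o's formula for $|Y|^2$ shows that the volatility of $Y$ satisfies
\begin{equation}\label{eq:bmo}
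\|Z^Y\|_{\BMO}\le Cb .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bond}]
\textbf{Step 1 -- The Bond.}
Take $K_0=F/2$, $t_*=T/2$, $C_0=k$ and $\cZ=\emptyset$, with $F$ large. The bond defaults exactly when a seed is reached on some $\Omega_J$ with $J\ge J_0$, and a further toss on $[T/2,T]$ with success probability $1/F$ succeeds. For large $J_0$, the default probability is at most $\epsilon$.

Suppose that an equilibrium respects par. We have $D\le F-S$ at all times, and $F-S_t\le D_t+1$ for $t\le T/2$. So (a) follows from the supermartingale property of $e^{-kS/2}$. After a quiet leaf, default is impossible and hence $D=0$. This gives (b). At a seed, $e^{-kS_t}\ge\EE_t[e^{-k\mfS}]\ge1/F$, so
\[
D_t\ge F-1-k^{-1}\log F\ge K_0 .
\]
This gives (c), and (d) is trivial. Proposition~\ref{prop:amp} yields $D_0\ge K_J/2$ for all $J\ge J_0$, which is impossible.

\medskip\noindent\textbf{Step 2 -- Bounded Prices Respect Par.}
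Let the filtration be Brownian. By \eqref{eq:size}, $S$ is bounded exactly when $U$ is bounded, that is, when $\|\sigma\|_{\BMO}<\infty$. Assume this, and let constants depend on the bound. Then $|\dot x|\le C$.

Fix $t$ and work after time $t$ on the event $G=\{\PP_t(\mfS=F)=1\}$, where $S=F-kU+\Psi(A)$. The function $\Psi$ is smooth near $\cC\setminus\{0\}$ and has bounded gradient on that set. Moreover, $A$ stays at $0$ once it gets there, because $\langle e_1,A\rangle$ is a nonnegative supermartingale. Hence $\|\sigma\|\le C(\|Z^U\|+\|Z^A\|)$.

Suppose that $U_{u_2}=0$ on $G$, as is the case for $u_2=T$. Let $u_1=\max\{t,u_2-\delta_0\}$, and let $\bar U$ be the essential supremum of $U$ on $G\times[u_1,u_2]$. On this set,
\[
A_u-x_{u_1}U_u=\EE_u\int_u^{u_2}(x-x_{u_1})\|\sigma\|^2 .
\]
By \eqref{eq:bmo}, the volatility $Z'$ of this process satisfies $\EE_u\int_u^{u_2}\|Z'\|^2\le C\delta_0^2\bar U^2$. We also have $\|\sigma\|^2\le C_1(\|Z^U\|^2+\|Z'\|^2)$. It\^o's formula for $e^{2C_1U}$ therefore gives
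\[
2C_1U_u\le e^{2C_1U_u}-1\le C\,\EE_u\int_u^{u_2}\|Z'\|^2\le C\delta_0^2\bar U .
\]
For small $\delta_0$, chosen independently of $u_2$, this forces $\bar U=0$. Finitely many repetitions give $U_t=0$, and so $S_t=F$, on $G$. Thus the price respects par, which contradicts Step 1.
\end{proof}

\section{Proofs of the Existence Results}\label{a:exist}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
In both cases $\Psi\equiv0$ on $\HH$. The frictionless price has $\mu=k\|\sigma\|^2$ and $\EE\int_0^T\|\sigma\|^2dt<\infty$, so $D=kU$. As a function of $\dot x\in L^q(\Lambda\,dt\otimes\PP;\HH)$, the functional \eqref{eq:plan} is convex, coercive, lower semicontinuous and finite at $0$. It therefore has a minimizer, and the corresponding rates are admissible. Perturbing by bounded $\HH$-valued rates gives $\Lambda\nabla f(\dot x)+A=0$, that is, $\dot x=-\Lambda^{-\nu}v(A)$. Lemma~\ref{lem:foc} applies.
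\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Let $\mathcal B\subset\HH$ be a closed ball of radius $r$ around $x_0$ that consists of regular points. Constants depend only on $q,s,(\gamma_n)$ and $x_0$.

\medskip\noindent\textbf{Step 1 -- Controlling the Singularity of $\Psi$.}
Let $h\ge0$ satisfy $\EE_t\int_t^Th\le4\zeta^2$ for all $t$, and let $y$ be a $\mathcal B$-valued process. Put $U_t=\EE_t\int_t^Th$ and $A_t=\EE_t\int_t^Tyh$. Once $U$ reaches zero, $U$, $A$ and their volatilities stay at zero. Before that time $A/U\in\mathcal B$, and we set $\hat Z=Z^A-(A/U)Z^U$.

Apply It\^o's formula to $|A|^2/U$, which is at most $CU$. The first-order drift is $O(h)$ and the second-order term is $\sum_i|\hat Z^i|^2/U$. After localization we obtain
\begin{equation}\label{eq:hat}
\big\|\mathbf 1_{\{U>0\}}\hat Z/\sqrt U\big\|_{\BMO}\le C\zeta .
\end{equation}
By homogeneity, $\Psi''(A)[A,\cdot]=0$, $|\Psi''(A)|\le C/U$ and $|\Psi'(A)|\le C$. Apply It\^o's formula to $\Psi(A)$ until $U$ reaches a small level, and let that level tend to zero. By \eqref{eq:hat}, $\Psi(A)$ is an It\^o process with integrable drift and with volatility $\mathbf 1_{\{U>0\}}\Psi'(A)Z^A$.

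\medskip\noindent\textbf{Step 2 -- The Fixed-Point Map.}
Consider the pairs $(\sigma,x)$ with $\|\sigma\|_{\BMO}\le2\zeta$ and with $x$ continuous, adapted and $\mathcal B$-valued. They form a complete space for the distance
\[
\mathbf d=\|\sigma^1-\sigma^0\|_{\BMO}+\zeta\|x^1-x^0\|_\infty .
\]
Define $U$ and $A$ as in Step 1, with $h=\|\sigma\|^2$ and $y=x$. Map $(\sigma,x)$ to
\[
\tilde\sigma=z-kZ^U+\mathbf 1_{\{U>0\}}\Psi'(A)Z^A,\qquad \tilde x_t=x_0-\int_0^t\Lambda_u^{-\nu}v(A_u)\,du .
\]
By \eqref{eq:bmo}, $\|\tilde\sigma\|_{\BMO}\le\zeta+C\zeta^2$. Also $|\tilde x-x_0|\le CT(\zeta^2/\lambda)^\nu$. For small $\epsilon_0$, the space is mapped into itself.

\medskip\noindent\textbf{Step 3 -- Contraction.}
Take two pairs at distance $\mathbf d$, and denote differences by $\delta$. The Cauchy--Schwarz inequality gives
\[
\EE_t\int_t^T\Big(\big|\delta(\|\sigma\|^2)\big|+\big|\delta(x\|\sigma\|^2)\big|\Big)du\le C\mathbf d\sqrt{U_t^0+U_t^1}.
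\]
Hence $|\delta A|\le C\mathbf d\sqrt{U^0+U^1}$, and \eqref{eq:bmo} yields $\|\delta Z^U\|_{\BMO}+\|\delta Z^A\|_{\BMO}\le C\zeta\mathbf d$.

For $\rho\in(0,1)$, the pair $(U^\rho,A^\rho)=(1-\rho)(U^0,A^0)+\rho(U^1,A^1)$ is of the form considered in Step 1, and $U^\rho\ge\rho(1-\rho)(U^0+U^1)$. On $\{U^0+U^1>0\}$,
\[
\frac{d}{d\rho}\big(\Psi'(A^\rho)Z^{A^\rho}\big)=\Psi'(A^\rho)\,\delta Z^A+\Psi''(A^\rho)[\delta A,\hat Z^\rho].
\]
The norm of the last term is at most
\[
\frac{C\mathbf d}{\sqrt{\rho(1-\rho)}}\,\frac{\|\hat Z^\rho\|}{\sqrt{U^\rho}} .
\]
The volatility of $\Psi(A^\rho)$ is continuous in $\rho$ up to the endpoints; for instance, it is linear in $\rho$ where $U^0=0$. Integrating over $\rho$ and using \eqref{eq:hat}, we obtain $\|\delta\tilde\sigma\|_{\BMO}\le C\zeta\mathbf d$.

Moreover, $|\delta v(A)|\le C\zeta^{2(\nu-1)}|\delta A|\le C\zeta^{2\nu-1}\mathbf d$. This gives $\zeta\|\delta\tilde x\|_\infty\le CT(\zeta^2/\lambda)^\nu\mathbf d$. For small $\epsilon_0$, the map is a contraction.

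\medskip\noindent\textbf{Step 4 -- Verification.}
At the fixed point, $S_t=\EE_t[\mfS]-kU_t+\Psi(A_t)$ has terminal value $\mfS$, volatility $\sigma$, and an integrable drift given by \eqref{eq:mu}. The positions and $\Lambda f(\dot x)$ are bounded, so the rates are admissible. By Lemma~\ref{lem:foc}, $S$ is an equilibrium. Conversely, the same lemma and Step 1 show that every equilibrium in the stated class is a fixed point. This proves uniqueness.
\end{proof}

\end{document}
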